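\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\BB{\mathbb{B}}
\def\FF{\mathcal{F}}
\def\GG{\mathcal{G}}
\def\UU{\mathcal{U}}
\def\NN{\mathcal{N}}
\def\OO{\mathcal{O}}
\def\eps{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\title{Minimax Regret of Contextual Convex Bandits\\ with Higher-Order Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study contextual bandits whose loss is convex in a $d$-dimensional action and $\gamma$-H\"older in a $p$-dimensional context. For $\gamma\le1$, the minimax regret is known to be $T^{(p+\gamma)/(p+2\gamma)}$ up to logarithmic factors, with or without strong convexity. We treat the range $\gamma>1$. For strongly convex and smooth losses with interior minimizers, we prove that the minimax regret is $T^{(1+D)/(2+D)}$ up to a logarithmic factor, where $D=\frac p\gamma+\min\{p,d\}\left(\frac12-\frac1\gamma\right)_+$. We extend this formula to every higher order of smoothness in the action, and we attain it in polynomial time for arbitrary context sequences. For merely convex losses, whose optimal policies may be discontinuous, the same rate is minimax whenever $\gamma\le2$, $p\le d$, or $d\le2$. In the remaining cases, we prove an upper bound with $2d-2$ in place of $d$, and we show that no smaller number is valid for all $p$ and $\gamma$. Hence, in every action dimension $d\ge3$, convex losses can be polynomially harder than strongly convex and smooth ones. The analysis rests on a new bound for the number of actions needed to nearly minimize every member of a finite-dimensional family of convex functions.
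\end{abstract}

\section{Introduction}\label{sec:intro}

Pricing, inventory control, and dose selection all require choosing a continuous quantity after observing side information, and only the outcome of the chosen quantity is revealed. The expected cost is often convex in the decision and varies smoothly with the side information. In this paper, we ask how much this smoothness can reduce the cost of learning. Formally, let $K\subset\RR^d$ be a convex body and let $f:K\times[0,1]^p\to[0,1]$ be unknown. In round $t=1,\dots,T$, the learner sees a context $c_t\in[0,1]^p$, which may depend arbitrarily on the past. It then selects $x_t\in K$ and observes $y_t=f(x_t,c_t)+\xi_t$, where $\xi_t$ is noise. The goal is to minimize the contextual regret
\begin{equation}\label{eq:regret}
R_T:=\EE\sum_{t=1}^T\big(f(x_t,c_t)-V(c_t)\big),\qquad V(c):=\min_{x\in K}f(x,c).
\end{equation}

The standard approach splits the contexts into cubes and runs a non-contextual algorithm in each cube. It is optimal when $f$ is $\gamma$-H\"older in the context with $\gamma\le1$ \cite{ALPT}. For $\gamma>1$, one would like to fit a smooth policy instead. However, a smooth loss need not have a smooth optimal policy. For a loss $\langle a(c),x\rangle$, the optimal action can jump even if $a$ is analytic. We show that smoothness up to order two can nevertheless be exploited in full. Beyond order two, it helps only in some of the context directions, and their number depends on the dimension of the action.

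\subsection{Related Works and Discussion}

With finitely many actions, nonparametric contextual bandits are well understood. In the absence of margin conditions, the regret is of order $T^{(p+\gamma)/(p+2\gamma)}$ up to logarithmic factors, both for $\gamma\le1$ \cite{RZ} and for $\gamma>1$ \cite{HKM,GMW}. For a continuum of actions and jointly Lipschitz losses, the exponent is $\frac{p+d+1}{p+d+2}$ \cite{Slivkins}. Under strong convexity and Lipschitz dependence on the context, Li, Chen, and Hong \cite{LCH} removed $d$ from this exponent. The closest work to ours is that of Akhavan, Lounici, Pontil, and Tsybakov \cite{ALPT}. For $0<\gamma\le1$, they converted static regret bounds into contextual ones. They proved that $T^{(p+\gamma)/(p+2\gamma)}$ is minimax up to logarithmic factors, both for convex losses and for strongly convex and smooth losses. When $\gamma>1$, their results give the exponent $\frac{p+1}{p+2}$. To the best of our knowledge, the optimal exponent in this range was unknown for both classes, as was the question of whether the two classes remain equally hard. Eldowa and Gaillard \cite{EG} recently obtained regret bounds against H\"older policies under two-point feedback. Their smoothness assumption concerns the comparator, whereas \eqref{eq:regret} compares with all policies.

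For bandit convex optimization without contexts, regret of order $\sqrt T$, up to logarithms, follows from multi-scale exploration of convex functions \cite{BE,Lattimore}. Such exploration bounds can be turned into algorithms through a minimax problem in each round \cite{LG,FKQR,FRSS,XZ}, and the resulting regret scales with the logarithm of the number of comparators. We use this machinery, and we include a short proof of the version that we need. It leaves open how many policies are required to compete with $V$, which is the main question addressed here for convex losses.

\subsection{Algorithm Overview and Main Contributions}

For strongly convex losses, we regress one-point gradient estimates onto a growing space of piecewise polynomials in the action and the context. We then play near an approximate zero of the fitted gradient field. The space grows essentially only along the graph of the optimal policy. This gives a polynomial-time algorithm, and a matching lower bound determines the minimax exponent for all dimensions and smoothness orders.

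For merely convex losses, we construct a small finite class of policies that contains a near-optimal policy for every admissible loss. This determines the minimax exponent when $\gamma\le2$, $p\le d$, or $d\le2$. Outside these cases, we show that the two classes can have different exponents, so the equivalence found in \cite{ALPT} does not persist at all smoothness orders.

Section~\ref{sec:prelim} states the assumptions and describes the algorithms. Section~\ref{sec:results} presents the regret bounds. The proofs are collected in the Appendix.

\section{Preliminaries and Algorithms}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\BB$ for the closed unit ball, $\BB(x,r)=x+r\BB$, and $a\wedge b=\min\{a,b\}$. For $s>0$ and $\ell=\lceil s\rceil-1$, the inequality $\|u\|_{C^s}\le L$ means that all partial derivatives of $u$ of order at most $\ell$ are bounded by $L$, and that those of order $\ell$ are $(s-\ell)$-H\"older with constant $L$. The constant $C$, and the constants implicit in $\lesssim$ and $\asymp$, depend only on $K$, $p$, and the parameters in the assumptions. Throughout, $T$ is larger than such a constant.

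\subsection{Loss Functions}

\begin{assumption}\label{as:noise}
{\rm(Noise)} There is $\sigma>0$ such that, conditionally on everything that precedes the observation of $y_t$, we have $\EE e^{\lambda\xi_t}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\RR$.
\end{assumption}

\begin{assumption}\label{as:convex}
{\rm(Convexity and $\gamma$-smoothness in the context)} For every $c$, the function $f(\cdot,c):K\to[0,1]$ is continuous and convex. For every $x$, we have $\|f(x,\cdot)\|_{C^\gamma}\le L$.
\end{assumption}

\begin{assumption}\label{as:strong}
{\rm(Strong convexity and $\beta$-smoothness in the action)} There are $\beta\ge2$ and $\mu,r_0>0$ such that, for every $c$, the function $f(\cdot,c)$ is $\mu$-strongly convex, satisfies $\|f(\cdot,c)\|_{C^\beta}\le L$, and attains its minimum in $K^\circ:=\{x:\BB(x,r_0)\subset K\}$.
\end{assumption}

Let $\FF_\gamma$ be the class defined by Assumption~\ref{as:convex}, and let $\FF_{\beta,\gamma}$ be its subclass satisfying Assumption~\ref{as:strong}. The case $\beta=2$ is the usual condition of a Lipschitz gradient. The minimax regret $R_T^*(\FF)$ is the infimum over algorithms of the supremum of \eqref{eq:regret} over $f\in\FF$, the contexts, and the noise. For each $f$, we fix a minimizer $x^*(c)$ of $f(\cdot,c)$. All our rates are expressed through
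\begin{equation}\label{eq:D}
D_\beta(m):=\frac{\beta}{2(\beta-1)}\left[\frac p\gamma+(p\wedge m)\left(\frac1\beta-\frac1\gamma\right)_+\right],\qquad d^*:=\max\{d,2d-2\}.
\end{equation}

\subsection{Gradient Regression on a Growing Partition}\label{sec:alg1}

Suppose that $f\in\FF_{\beta,\gamma}$ and let $D=D_\beta(d)$. If $p\le d$ and $\gamma>\beta$, we replace $\gamma$ by $\beta$. This leaves $D$ unchanged and changes $L$ by at most a constant factor. Set
\[
\eps=\left(T^{-1}\log^2T\right)^{\frac1{2+D}},\qquad \rho=\sqrt\eps,\qquad M=\lceil\sqrt T\rceil .
\]
Let $w$ be the largest power of two with $w^{\beta-1}\le\rho$, and let $h=1/\lceil w^{-\beta/\gamma}\rceil$. Let $v_0$ be the largest power of two not exceeding $1\wedge(r_0/\sqrt d)$.

A \emph{cell of side $v$} is a product $X\times Q$. Here $X$ is a half-open dyadic cube of side $v\in[w,v_0]$ that meets $K^\circ$, and $Q$ belongs to the partition of $[0,1]^p$ into cubes of side $h$. Note that $X\subset K$. Splitting a cell replaces it by the at most $2^d$ cells of side $v/2$ that it contains. After mapping a cell affinely onto the unit cube, let $\phi(z,c)\in\RR^k$ list the monomials of degree at most $n:=\lceil\max\{\beta,\gamma\}\rceil$ in each variable.

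Each cell stores a matrix $A\in\RR^{k\times k}$, initially the identity, and a matrix $B\in\RR^{k\times d}$, initially zero. Using the current cell that contains $(z,c)$, we define the Vovk--Azoury--Warmuth forecast \cite{Vovk,AW}
\[
\widetilde G(z,c)=B^\top(A+\phi\phi^\top)^{-1}\phi,\qquad \phi=\phi(z,c).
\]
Let $\widehat G(z,c)$ be its projection onto $\sqrt dL\,\BB$, a ball that contains every value of $\nabla_xf$.

\begin{algorithm}[htbp]
\caption{Gradient Regression on a Growing Partition}\label{alg:one}
\begin{algorithmic}
\State \textbf{initialize}: all cells of side $v_0$, and a point $z^1\in K^\circ$.
\For{$t=1,\dots,T$}
\State Observe $c_t$. For $i=1,\dots,M$, set $z^{i+1}=\operatorname{Proj}_{K^\circ}\big(z^i-\frac4{\mu i}\widehat G(z^i,c_t)\big)$.
\State Set $z_t=z^i$ for a uniform $i\in\{1,\dots,M\}$. Draw $\zeta_t$ uniformly from the unit sphere.
\State Play $x_t=z_t+\rho\zeta_t$, observe $y_t$, and set $g_t=(d/\rho)\,y_t\zeta_t$.
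\State In the cell of $(z_t,c_t)$, with $\phi_t=\phi(z_t,c_t)$, add $\phi_t\phi_t^\top$ to $A$ and $\phi_tg_t^\top$ to $B$.
\State If this cell has side $v>w$ and has been used $n_v:=\lceil\log T/(\eps v^2)\rceil$ times, split it.
\EndFor
\end{algorithmic}
\end{algorithm}

The vector $g_t$ is the one-point gradient estimate of \cite{FKM}, and refinement by visit counts is in the spirit of \cite{Slivkins}. The fitted field is discontinuous and may have no zero. The inner loop therefore finds a distribution that satisfies the optimality condition approximately and on average, as in an expected variational inequality \cite{EVI}.

\subsection{Exponential Weights over a Finite Policy Class}\label{sec:alg2}

Now suppose only that $f\in\FF_\gamma$. Let $D=D_2(d^*)$, $\eps=T^{-1/(2+D)}$, and $\Gamma=1/(\eps\log T)$. Fix a closed ball $\BB_0$ in the interior of $K$, and put $K_\eps=(1-\eps)K+\eps\BB_0$. Let $X_\eps\subset K_\eps$ be a grid of $\OO(\eps^{-d})$ points that meets every ball $(1-\eps)x+\eps\BB_0$ with $x\in K$. The following proposition is the core of our analysis for convex losses.

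\begin{proposition}\label{prop:entropy}
Let $D=D_2(d^*)$. For every sufficiently small $\eps>0$, there is a finite class $\Pi$ of Borel maps $[0,1]^p\to X_\eps$ with $\log|\Pi|\le C\eps^{-D}\log^3(1/\eps)$ such that
\[
\sup_{f\in\FF_\gamma}\ \min_{\pi\in\Pi}\ \sup_{c\in[0,1]^p}\big(f(\pi(c),c)-V(c)\big)\le C\eps .
\]
\end{proposition}

We run a form of exploration by optimization \cite{LG,FRSS,XZ} on $\Pi$. The learner keeps a positive probability vector $q$ on $\Pi$, initially uniform. A \emph{move} $a=(x,m,\tilde q,b)$ consists of $x\in K_\eps$, $m\in[0,1]$, a positive probability vector $\tilde q$, and $b\in[-1,1]^\Pi$ with $\sum_\pi\tilde q_\pi b_\pi=0$. Making this move means playing $x$, observing $y$, and replacing $q$ by
\begin{equation}\label{eq:update}
q'_\pi\propto\tilde q_\pi\exp\big(b_\pi(y-m)\big).
\end{equation}
Let $\GG$ be the uniform closure of the restrictions to $K_\eps$ of convex functions $K\to[0,1]$. These restrictions are uniformly Lipschitz, so $\GG$ is compact. With $S=2e^{1+\sigma^2/2}$ and the current context $c$, define for $g\in\GG$ and $\pi\in\Pi$
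\begin{align*}
I(a;g,\pi)&=\log\frac{\tilde q_\pi}{q_\pi}+b_\pi\big(g(x)-m\big)-S\sum_{\pi'}\tilde q_{\pi'}b_{\pi'}^2,\\
\Phi(a;g,\pi)&=g(x)-g(\pi(c))-\Gamma\, I(a;g,\pi).
\end{align*}
In each round, the learner draws its move from a finitely supported distribution that minimizes $\max_{g,\pi}\EE_a\Phi(a;g,\pi)$ to within $1/\Gamma$. This choice can be made measurably, because $\Phi$ depends on $q$ only through the term $\Gamma\log q_\pi$ and $(\pi(c))_{\pi\in\Pi}$ takes finitely many values.

\section{Theoretical Results}\label{sec:results}

Assumption~\ref{as:noise} is in force throughout. All lower bounds hold for Gaussian noise and a deterministic context sequence known to the learner.

\subsection{Optimal Rates for Strongly Convex Losses}

\begin{theorem}\label{thm:strong}
Let $p,d\ge1$, $\beta\ge2$, $\gamma>0$, and $D=D_\beta(d)$.
\begin{itemize}
\item[\rm(a).] For every $f\in\FF_{\beta,\gamma}$, Algorithm~\ref{alg:one} satisfies
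\[
R_T\le C\,T^{\frac{1+D}{2+D}}\log T .
\]
It uses $\OO(T^{3/2}\log T)$ arithmetic operations and $\OO(T^{3/2})$ projections onto $K^\circ$.
\item[\rm(b).] Suppose that $K$ contains a ball of radius $2r_0$ and that $\mu$ is sufficiently small in terms of the other parameters. Then $R_T^*(\FF_{\beta,\gamma})\gtrsim T^{\frac{1+D}{2+D}}$.
\end{itemize}
\end{theorem}

Consider first $\beta=2$. For $\gamma\le2$, the exponent is $\frac{p+\gamma}{p+2\gamma}$, so the formula of \cite{ALPT} extends up to $\gamma=2$. It fails for every $\gamma>2$. If $p\le d$, the exponent then stays at $\frac{p+2}{p+4}$. If $p>d$, it continues to improve, with $D=\frac d2+\frac{p-d}\gamma$. The reason is that $p\wedge d$ context directions can move the optimal action to places where the loss has to be learned anew. In these directions, the limiting factor is the smoothness in the action. For example, when $p=4$ and $d=1$, the exponents for $\gamma=1,2,4$ are $\frac56,\frac34,\frac9{13}$, and they tend to $\frac35$ as $\gamma\to\infty$.

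Without contexts, the regret is of order at least $\sqrt T$ even for very smooth strongly convex losses \cite{Shamir}. With contexts, $D_\beta(d)$ is strictly decreasing in $\beta$. Additional smoothness in the action therefore always improves the exponent, even when $\gamma\le1$.

\subsection{Optimal Rates for Convex Losses}

\begin{theorem}\label{thm:convex}
Let $p,d\ge1$, $\gamma>0$, $\underline D=D_2(d)$, and $D=D_2(d^*)$. Then
\[
T^{\frac{1+\underline D}{2+\underline D}}\ \lesssim\ R_T^*(\FF_\gamma)\ \lesssim\ T^{\frac{1+D}{2+D}}\log^2T,
\]
and the algorithm of Section~\ref{sec:alg2} attains the upper bound. The two exponents coincide if $\gamma\le2$, $p\le d$, or $d\le2$.
\end{theorem}

For every $\gamma>1$, the upper bound improves polynomially on $T^{(p+1)/(p+2)}$. It requires no Lipschitz condition in the action, and it allows minimizers on the boundary of $K$. Although the optimal policy may be irregular, $V$ is a minimum of smooth functions of the context. This one-sided regularity suffices to exploit smoothness up to order two.

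\subsection{Separation between the Two Classes}

The number $2d-2$ in Theorem~\ref{thm:convex} reflects a real obstruction.

\begin{theorem}\label{thm:sep}
Let $d\ge2$, $K=\BB$, and $0<D<d-1$. There is $p_0=p_0(d,D)$ such that, for every $p\ge p_0$ and every $\gamma>0$,
\[
R_T^*(\FF_\gamma)\gtrsim T^{\frac{1+D}{2+D}},
\]
where the constants may also depend on $D$.
\end{theorem}

For fixed $p$ and $m$, we have $D_2(m)\to(p\wedge m)/2$ as $\gamma\to\infty$. Hence, for $d\ge2$, Theorem~\ref{thm:convex} becomes false if $d^*$ is replaced by any $m<2d-2$. More precisely, let $\gamma\to\infty$ and then $p\to\infty$. The minimax exponent on the ball tends to $\frac d{d+1}$ for $\FF_\gamma$ and to $\frac{d+2}{d+4}$ for $\FF_{2,\gamma}$. The first limit is strictly larger for every $d\ge3$.

\section{Conclusion}

This paper determines the minimax regret exponent of contextual bandits with strongly convex and smooth losses, for every smoothness order in the context. It does the same for convex losses when $\gamma\le2$, $p\le d$, or $d\le2$, and it shows that the two classes differ in general. For convex losses with fixed $\gamma>2$ and $p>d\ge3$, our bounds do not match, and the exact exponent remains open. Our algorithm for convex losses is not computationally efficient. Both algorithms use the smoothness parameters, and the constants grow at least exponentially with the dimensions.

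\appendix
\numberwithin{lemma}{section}
\section{Appendix}

\subsection{Preliminaries}

Let $\mathcal I$ be tensor-product Lagrange interpolation at equispaced nodes on a cube of side $v\le1$, with fixed degree at least $\lceil s\rceil$ in each variable. By scaling, $\|\mathcal Iu\|_\infty+v\|\nabla\mathcal Iu\|_\infty\le C\|u\|_\infty$. Since $\mathcal I$ reproduces Taylor polynomials,
\begin{equation}\label{eq:interp}
\|u-\mathcal Iu\|_\infty\le Cv^s\|u\|_{C^s},\qquad \|\nabla(u-\mathcal Iu)\|_\infty\le Cv^{s-1}\|u\|_{C^s}\quad(\text{the latter for }s>1).
\end{equation}

The first lemma groups contexts that can share an action. Its proof uses Minty's change of variables \cite{Minty}.

\begin{lemma}\label{lem:pieces}
Let $f\in\FF_\gamma$ and $h\in(0,1]$. The cube $[0,1]^p$ can be partitioned into at most $Ch^{-p}$ sets of diameter at most $2h$ such that any $c,c'$ in the same set satisfy
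\[
f(x^*(c'),c)-V(c)\le Ch^{\gamma\wedge2}.
\]
\end{lemma}
\begin{proof}
If $\gamma\le1$, then $f(x^*(c'),c)-V(c)\le2L|c-c'|^\gamma$, and a grid suffices. Let $\gamma>1$, $s=\gamma\wedge2$, and $e(c)=(\nabla_cf)(x^*(c),c)$. Taylor's formula gives a constant $C_0>0$ such that
\begin{align*}
f(x^*(c'),c)&\le V(c')+\langle e(c'),c-c'\rangle+C_0|c-c'|^s,\\
V(c')\le f(x^*(c),c')&\le V(c)+\langle e(c),c'-c\rangle+C_0|c-c'|^s.
\end{align*}
Put $\Lambda=4C_0h^{s-2}$ and $z(c)=c-e(c)/\Lambda$. Adding the two inequalities yields
\[
0\le f(x^*(c'),c)-V(c)\le\Lambda\big(\langle z(c)-z(c'),c-c'\rangle-|c-c'|^2\big)+2C_0|c-c'|^s .
\]
The range of $z$ is bounded uniformly in $h$. Partition it into at most $Ch^{-p}$ sets of diameter at most $h$, and take preimages. For $c,c'$ in the same preimage and $\theta=|c-c'|/h$, the right side is at most $C_0h^s(4\theta-4\theta^2+2\theta^s)$. This is negative for $\theta>2$. Hence $\theta\le2$, and the right side is at most $9C_0h^s$.
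\end{proof}

The second lemma is a form of Assouad's method. For $\omega\in\{\pm1\}^N$, let $\omega^j$ be $\omega$ with its $j$-th sign reversed.

\begin{lemma}\label{lem:assouad}
Let $f_\omega=f_0+\sum_{j=1}^N\omega_j\psi_j$ and $\Delta_\omega(x,c)=f_\omega(x,c)-\min_Kf_\omega(\cdot,c)$. Suppose that there are contexts $c^1,\dots,c^N$ and numbers $\eps,H>0$ such that, for all $\omega,j,x$,
\begin{equation}\label{eq:assouad}
\Delta_\omega(x,c^j)+\Delta_{\omega^j}(x,c^j)\ge\eps,\qquad \sum_{i=1}^N\psi_i(x,c^j)^2\le H\eps\big(\eps+\Delta_\omega(x,c^j)\big).
\end{equation}
Let the contexts cycle through $c^1,\dots,c^N$, and let the noise be i.i.d.\ Gaussian with variance $\sigma^2$. If $N\le T\le\sigma^2N/(8H\eps^2)$, then every algorithm has regret at least $T\eps/8$ for some $\omega$.
\end{lemma}
\begin{proof}
We may assume that the regret is at most $T\eps$ for every $\omega$. Let $P_\omega$ be the law of the history. The chain rule and \eqref{eq:assouad} give
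\[
\sum_j\mathrm{KL}(P_\omega\|P_{\omega^j})=\frac2{\sigma^2}\EE_\omega\sum_t\sum_j\psi_j(x_t,c_t)^2\le\frac{4H\eps^2T}{\sigma^2}\le\frac N2 .
\]
By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(P_\omega,P_{\omega^j})$ over $j$ is at most $1/2$. In a round with context $c^j$, the expected regrets under $\omega$ and $\omega^j$ sum to at least $\eps(1-\mathrm{TV}(P_\omega,P_{\omega^j}))$. Each index $j$ occurs in at least $T/(2N)$ rounds. Summing over rounds and averaging over $\omega$ shows that twice the average regret is at least $T\eps/4$.
\end{proof}

We will construct such families with $H$ fixed and $N\asymp\eps^{-D}$, for every small $\eps$. Taking $\eps$ to be a small constant times $T^{-1/(2+D)}$ then gives regret $\gtrsim T^{(1+D)/(2+D)}$. In these constructions, $\chi$ denotes a smooth function with values in $[0,1]$ that equals one on $\frac12\BB$ and vanishes outside $\BB$, in the dimension of its argument.

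\subsection{Proof of Theorem~\ref{thm:strong}}

\subsubsection{Upper Bound for Theorem~\ref{thm:strong} (a)}

Write $x_t^*=x^*(c_t)$ and $G_t=\nabla_xf(z_t,c_t)$. Let $\widetilde G_t$ and $\widehat G_t$ be the forecasts at $(z_t,c_t)$ before the update in round $t$. Put
\[
Z=\EE\sum_{t=1}^T|z_t-x_t^*|^2,\qquad E=\EE\sum_{t=1}^T|\widehat G_t-G_t|^2 .
\]
The gradient is Lipschitz in $x$ and vanishes at $x_t^*$, so $R_T\le C(Z+T\eps)$. We bound $Z$ in three steps.

\emph{Step 1: the inner loop.} Projection onto $K^\circ$ is nonexpansive, so
\[
\langle\widehat G(z^i,c_t),z^i-x_t^*\rangle\le\frac{\mu i}8\big(|z^i-x_t^*|^2-|z^{i+1}-x_t^*|^2\big)+\frac{2dL^2}{\mu i}.
\]
Summing over $i$ as in \cite{HAK}, dividing by $M$, and summing over $t$, we obtain
\[
\EE\sum_t\langle\widehat G_t,z_t-x_t^*\rangle\le\frac\mu8Z+C\sqrt T\log T.
\]
Strong convexity and Young's inequality give
\[
\mu|z_t-x_t^*|^2\le\langle G_t,z_t-x_t^*\rangle\le\langle\widehat G_t,z_t-x_t^*\rangle+\frac\mu2|z_t-x_t^*|^2+\frac1{2\mu}|\widehat G_t-G_t|^2 .
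\]
Therefore
\begin{equation}\label{eq:ZE}
Z\le CE+C\sqrt T\log T .
\end{equation}

\emph{Step 2: the regression error.} On a cell of side $v$, let $\mathcal I_x$ and $\mathcal I_c$ denote interpolation of degree $n$ in the action and in the context. We have $f-\mathcal I_x\mathcal I_cf=(f-\mathcal I_xf)+\mathcal I_x(f-\mathcal I_cf)$. By \eqref{eq:interp} and $h^\gamma\le w^\beta\le v^\beta$,
\begin{equation}\label{eq:bias}
|\nabla_xf-\nabla_x\mathcal I_x\mathcal I_cf|\le C(v^{\beta-1}+h^\gamma/v)\le Cv^{\beta-1}.
\end{equation}
The polynomial field $\nabla_x\mathcal I_x\mathcal I_cf$ is thus bounded on the cell, so it equals $\Theta^\top\phi$ for a deterministic matrix with $\|\Theta\|_F\le C$. For the cell used in round $t$, let $v_t$ be its side and $P_t$ the value of this field at $(z_t,c_t)$. Let $\ell_t=\phi_t^\top A^{-1}\phi_t$, with $A$ taken after the update. Let $N$ be the total number of cells created. Applying Lemma~\ref{lem:vaw} to each cell and each coordinate gives
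\begin{equation}\label{eq:vawsum}
\sum_t\big(|\widetilde G_t-g_t|^2-|P_t-g_t|^2\big)\le CN+\sum_t\ell_t|g_t|^2,\qquad \sum_t\ell_t\le CN\log T .
\end{equation}

Condition on the past, $c_t$, and $z_t$, which determine $\widetilde G_t$, $P_t$, and $\ell_t$. The conditional second moment of $g_t$ is at most $C/\eps$. By the divergence theorem, its conditional mean $\bar g_t$ is the average of $\nabla_xf(\cdot,c_t)$ over $\BB(z_t,\rho)$, so $|\bar g_t-G_t|\le C\rho$. The $t$-th summand on the left of \eqref{eq:vawsum} has conditional mean $|\widetilde G_t-\bar g_t|^2-|P_t-\bar g_t|^2$. Since $|\widehat G_t-G_t|\le|\widetilde G_t-G_t|$, we conclude from \eqref{eq:bias} that
\[
E\le C\,\frac{\log T}\eps\,\EE N+CT\eps+C\,\EE\sum_tv_t^{2(\beta-1)} .
\]
A cell of side $v>w$ contributes at most $n_vv^2\le2\log T/\eps$ to the last sum. The cells of side $w$ contribute at most $T\eps$ in total. Combining this with \eqref{eq:ZE} gives
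\begin{equation}\label{eq:ZN}
Z\le C_1\frac{\log T}\eps\,\EE N+CT\eps+C\sqrt T\log T .
\end{equation}

\emph{Step 3: the number of cells.} Let $\lambda^2=2^{d+1}C_1$. Call a cell $X\times Q$ of side $v$ \emph{near} if $x^*(c)$ is within distance $\lambda v$ of $X$ for some $c\in Q$, and \emph{far} otherwise. Each set in Lemma~\ref{lem:pieces} meets $\OO(1)$ cubes $Q$. By strong convexity, its image under $x^*$ has diameter at most $Ch^{(\gamma\wedge2)/2}$. The number of near cells of each side is therefore at most
\[
Ch^{-p}\big(1+h^{(\gamma\wedge2)/2}/w\big)^d .
\]
If $\gamma\le\beta$, then $h^{(\gamma\wedge2)/2}\le w$, and this is $\OO(w^{-p\beta/\gamma})$. If $\gamma>\beta$, then $p>d$ by the convention of Section~\ref{sec:alg1}, and it is $\OO(w^{-d-(p-d)\beta/\gamma})$. Since $w^{2(\beta-1)}\asymp\eps$, both bounds are $\OO(\eps^{-D})$. There are $\OO(\log T)$ possible sides and $\OO(h^{-p})$ initial cells. If $N_{\rm far}$ is the number of far cells that are split, then
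\[
N\le C\eps^{-D}\log T+2^dN_{\rm far}.
\]
Before a far cell is split, it contributes at least $n_v\lambda^2v^2\ge\lambda^2\log T/\eps$ to $\sum_t|z_t-x_t^*|^2$. Hence $2^dC_1(\log T/\eps)\,\EE N_{\rm far}\le Z/2$. Substituting into \eqref{eq:ZN} yields
\[
Z\le C\big(\eps^{-1-D}\log^2T+T\eps+\sqrt T\log T\big)\le CT^{\frac{1+D}{2+D}}\log T .
\]
Finally, each of the $TM$ inner steps needs one projection, one search in a tree of depth $\OO(\log T)$, and $\OO(1)$ further operations. \qed

\subsubsection{Lower Bound for Theorem~\ref{thm:strong} (b)}

We use locally linear perturbations of a quadratic, as in \cite{PT,Shamir}, and let the context move the center of the quadratic. Translate so that $2r_0\BB\subset K$. Let $m=0$ if $\gamma\le\beta$, and $m=p\wedge d$ otherwise. Write $c=(c',c'')$ with $c'\in[0,1]^m$, and put
\[
x^0(c)=r_1(c',0)\in\RR^d,\qquad r_1=\frac{r_0}{2\sqrt p},\qquad f_0(x,c)=\tfrac12|x-x^0(c)|^2 .
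\]
For small $w>0$, let $h=w^{\beta/\gamma}$ and $\delta=aw^{\beta-1}$, where $a\in(0,\frac14]$ is a small constant. Let $c^1,\dots,c^N$ be a grid with spacing $4w/r_1$ in $c'$ and $4h$ in $c''$. With $x^j=x^0(c^j)$, define
\[
\psi_j(x,c)=\delta\,(x-x^j)_1\;\chi\Big(\frac{x-x^j}w\Big)\chi\Big(\frac{c''-(c^j)''}h\Big),
\]
where the last factor is omitted if $m=p$. These functions have disjoint supports, and $\delta w=aw^\beta=ah^\gamma$. Thus $\sum_j\omega_j\psi_j$ has $C^\beta$ norm $\OO(a)$ in $x$ and $C^\gamma$ norm $\OO(a)$ in $c$. For small $a$ and $w$, every $f_\omega(\cdot,c)$ is $\frac12$-strongly convex and has its minimizer in $r_0\BB\subset K^\circ$.

On $\BB(x^j,w/2)$, we have $f_\omega(x,c^j)=\frac12|x-x^j|^2+\omega_j\delta(x-x^j)_1$. The minimizer is therefore $x^j-\omega_j\delta e_1$, where $e_1$ is the first coordinate vector, and
\[
\Delta_\omega(x,c^j)\ge\tfrac14|x-x^j+\omega_j\delta e_1|^2 .
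\]
This gives the first condition in \eqref{eq:assouad} with $\eps=\delta^2/2$. At most one $\psi_i(x,c^j)$ is nonzero, and for that index $|x-x^i|\le|x-x^j|$. Hence
\[
\sum_i\psi_i(x,c^j)^2\le\delta^2|x-x^j|^2\le\delta^2\big(2\delta^2+8\Delta_\omega(x,c^j)\big),
\]
which is the second condition with $H=16$. Moreover, $N\asymp w^{-m}h^{-(p-m)}\asymp\eps^{-D}$. For a small constant $a_0$, the functions $a_0(1+f_\omega)$ belong to $\FF_{\beta,\gamma}$ whenever $\mu\le a_0/2$. They satisfy \eqref{eq:assouad} with $a_0\eps$ in place of $\eps$. Lemma~\ref{lem:assouad} completes the proof. \qed

\subsubsection{Technical Results}

\begin{lemma}[\cite{Vovk,AW}]\label{lem:vaw}
For $\phi_i\in\RR^k$ and $u_i\in\RR$, let $A_i=I+\sum_{j\le i}\phi_j\phi_j^\top$, $b_i=\sum_{j\le i}u_j\phi_j$, $\hat u_i=b_{i-1}^\top A_i^{-1}\phi_i$, and $\ell_i=\phi_i^\top A_i^{-1}\phi_i$. For every $\theta\in\RR^k$ and $m\ge1$,
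\[
\sum_{i\le m}\big((\hat u_i-u_i)^2-(\langle\theta,\phi_i\rangle-u_i)^2\big)\le|\theta|^2+\sum_{i\le m}\ell_iu_i^2,\qquad\sum_{i\le m}\ell_i\le\log\det A_m .
\]
\end{lemma}
\begin{proof}
Let $F_i=\min_\theta\{|\theta|^2+\sum_{j\le i}(\langle\theta,\phi_j\rangle-u_j)^2\}=\sum_{j\le i}u_j^2-b_i^\top A_i^{-1}b_i$. The Sherman--Morrison formula gives $A_{i-1}^{-1}-A_i^{-1}\succeq A_i^{-1}\phi_i\phi_i^\top A_i^{-1}$. Hence $F_i-F_{i-1}\ge(\hat u_i-u_i)^2-\ell_iu_i^2$, and summing proves the first claim. The second follows from $\ell_i=1-\det A_{i-1}/\det A_i\le\log(\det A_i/\det A_{i-1})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:entropy}}

If $\gamma>2$ and $p\le d^*$, we replace $\gamma$ by $2$, which leaves $D$ unchanged. Let $h=1/\lceil\eps^{-1/\gamma}\rceil$. Fix $f\in\FF_\gamma$ and take the partition of Lemma~\ref{lem:pieces}. For each of its sets $A$, we construct a finite set $\NN_A\subset K$ such that
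\begin{equation}\label{eq:menus}
\min_{x\in\NN_A}f(x,c)\le V(c)+C\eps\quad(c\in A),\qquad \sum_A|\NN_A|\le C\eps^{-D}\log^2(1/\eps).
\end{equation}
If $\gamma\le2$, one optimal action for each $A$ suffices.

Suppose that $\gamma>2$, so that $p>d^*$. Let $K_A$ be the closed convex hull of $x^*(A)$. By Lemma~\ref{lem:pieces} and convexity, for a suitable constant $C_2$, the functions
\[
u_c=\frac{f(\cdot,c)-V(c)}{C_2h^2},\qquad c\in A,
\]
map $K_A$ into $[0,1]$ and have minimum zero on $K_A$. The set $A$ lies in a subcube of $[0,1]^p$ of side $2h$. Let $W$ be spanned by the constants and the functions $f(\cdot,c')$, where $c'$ ranges over the interpolation nodes of this subcube. Then $\dim W=\OO(1)$. By \eqref{eq:interp}, each $u_c$ is within uniform distance $\eta=Ch^{\gamma-2}$ of $W$, and $\eta\le\frac14$ for small $\eps$. Lemma~\ref{lem:hitting} gives a set $\NN_A$ of size at most $C\eta^{-d^*/2}\log^2(1/\eta)$ with error at most $C\eta h^2\le C\eps$. Since $h^{-p}h^{-(\gamma-2)d^*/2}\asymp\eps^{-D}$, this proves \eqref{eq:menus}.

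We now encode a policy. Replace each $x\in\NN_A$ by a point of $X_\eps$ in $(1-\eps)x+\eps\BB_0$. By convexity, this increases $f(x,c)$ by at most $\eps$ for every $c$. Partition $[0,1]^p$ into cubes of side $h$. For each $A$, each $x\in\NN_A$, and each of the $\OO(1)$ cubes $Q$ that meet $A$, record a triple $(x,Q,P)$. Here $P$ is the Taylor polynomial of $f(x,\cdot)$ of degree $\lceil\gamma\rceil-1$ at the center of $Q$, with coefficients rounded to multiples of $\eps$. Thus $|P-f(x,\cdot)|\le C\eps$ on $Q$.

Any list of triples defines a Borel policy. Given $c$, it plays the action of the first triple that minimizes $P(c)$ among those with $c\in Q$, and it plays a fixed point of $X_\eps$ if there is no such triple. For the list just constructed, this policy is $C\eps$-optimal at every context. There are at most $\eps^{-C}$ possible triples, and the list has length at most $C\eps^{-D}\log^2(1/\eps)$. We let $\Pi$ consist of the policies of all lists of at most this length. \qed

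\subsubsection{Technical Results}

The next lemma is a functional version of the polytope approximation theorems of Dudley \cite{Dudley} and Bronshtein and Ivanov \cite{BI}.

\begin{lemma}\label{lem:jensen}
Let $G:2\BB\to[0,1]$ be continuous and convex, and let $\delta\in(0,1]$. There is a set $\NN\subset2\BB$ with $|\NN|\le C_d\delta^{-d/2}$ such that every $x\in\BB$ is the mean of an $\NN$-valued random vector $Y$ with $\EE G(Y)\le G(x)+\delta$.
\end{lemma}
\begin{proof}
By linear programming duality, it suffices to find $\NN$ such that
\begin{equation}\label{eq:dual}
\min_{y\in\NN}\big(G(y)-\langle e,y\rangle\big)\le G(x)-\langle e,x\rangle+\delta\qquad\text{for all }x\in\BB,\ e\in\RR^d .
\end{equation}
First include in $\NN$ the vertices of a fixed polytope lying between $\frac32\BB$ and $2\BB$. One of them satisfies $\langle e,y-x\rangle\ge|e|/2$, which proves \eqref{eq:dual} for $|e|\ge2$.

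For $|e|\le2$, let $y_e$ minimize $G-\langle e,\cdot\rangle$ on $2\BB$. Partition $4\BB$ into $\OO(\delta^{-d/2})$ sets of diameter at most $\sqrt\delta$, and classify $e$ by the set that contains $e+y_e$. From each nonempty class, pick one $e'$ and add $y_{e'}$ to $\NN$. For $e$ in the class of $e'$, the optimality of $y_{e'}$ gives
\[
G(y_{e'})-\langle e,y_{e'}\rangle\le G(y_e)-\langle e,y_e\rangle+\langle e-e',y_e-y_{e'}\rangle .
\]
The last term is at most $\frac14|(e+y_e)-(e'+y_{e'})|^2\le\delta$. The optimality of $y_e$ now gives \eqref{eq:dual}.
\end{proof}

Lemma~\ref{lem:jensen} is useful near a minimizer only if the function has small oscillation on a full ball around it. Convexity guarantees this only inside a cone that points into the domain. The next proof shows that, in a finite-dimensional family, the two properties can differ only on a thin set.

\begin{lemma}\label{lem:hitting}
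Let $K'\subset\RR^d$ be compact and convex, and let $0<\eta\le\frac14$. Let $W$ be a linear space of continuous functions on $K'$ with $\dim W\le k$. Let $\UU$ be a family of continuous convex functions $K'\to[0,1]$, each having minimum zero and lying within uniform distance $\eta$ of $W$. Then there is $\NN\subset K'$ such that
\[
|\NN|\le C\eta^{-d^*/2}\log^2(1/\eta),\qquad \min_{x\in\NN}u(x)\le C\eta\quad\text{for all }u\in\UU,
\]
where $C$ depends only on $d$ and $k$.
\end{lemma}
\begin{proof}
The claim is trivial if $K'$ is a point or $W=\{0\}$. Since $d^*$ increases with $d$, we may pass to the affine hull of $K'$. By John's theorem, we may then assume that $\BB\subset K'\subset d\BB$. For each $u\in\UU$, fix a minimizer $x_u$ and a function $w_u\in W$ with $\|u-w_u\|_\infty\le\eta$.

\emph{Step 1: cones.} For $x\in\RR^d$, let $\mathcal C_x=\conv(\{x\}\cup\frac12\BB)$. If $y\in\mathcal C_x$, then $\mathcal C_y\subset\mathcal C_x$. For $s>0$, the identity $e^{-s}y=e^{-s}x+(1-e^{-s})\frac{y-x}{e^s-1}$ shows that
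\begin{equation}\label{eq:cone}
|x-y|\le s/2\quad\Longrightarrow\quad e^{-s}y\in\mathcal C_x .
\end{equation}
Consider $y=(1-\theta)x_u+\theta z$ with $\theta\in(0,1]$ and $|z|\le\frac12$. The ball $\BB(y,\theta/2)$ lies in $(1-\theta)x_u+\theta\BB$, where $0\le u\le\theta$. Thus every subgradient of $u$ at $y$ has norm at most $2$. It follows that $u$ is $2$-Lipschitz on $\mathcal C_{x_u}$.

\emph{Step 2: a monotone potential.} For $x\in K'$, define a norm on $W$ by
\[
\|w\|_x=\max\Big\{\|w\|_\infty,\ \max_{y,y'\in\mathcal C_x}\frac{|w(y)-w(y')|}{|y-y'|+\eta}\Big\}.
\]
Step 1 gives $\|w_u\|_{x_u}\le2$. Let $E_x$ and $E$ be the unit balls of $\|\cdot\|_x$ and $\|\cdot\|_\infty$ in $W$, so that $\frac\eta2E\subset E_x\subset E$. Put
\[
\Psi(x)=2+\log_2\frac{\vol E_x}{\vol(\frac\eta2E)}\quad(x\in K'),\qquad\Psi(x)=0\quad(x\notin K').
\]
On $K'$, the function $\Psi$ is continuous and takes values in $[2,2+k\log_2(2/\eta)]$. For all $x\in\RR^d$,
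\begin{equation}\label{eq:mono}
y\in\mathcal C_x\quad\Longrightarrow\quad\Psi(y)\ge\Psi(x).
\end{equation}

For $s\in[\eta,\frac14]$, call $x\in K'$ \emph{$s$-regular} if $\Psi(x)-\Psi(e^sx)\le1$. In that case, $x^+=e^sx$ lies in $K'$, $E_{x^+}\subset E_x$, and $\vol E_x\le2\vol E_{x^+}$. Take a nonzero $w\in E_x$ and let $\lambda=\|w\|_{x^+}$. The sets $jw/\lambda+\frac12E_{x^+}$, for integers $0\le j\le\lambda/2$, lie in $E_x$ and have disjoint interiors. Comparing volumes gives $\lambda\le2^{k+2}$, that is, $\|\cdot\|_{x^+}\le2^{k+2}\|\cdot\|_x$. Moreover, $\BB(x,s/4)\subset\mathcal C_{x^+}\subset K'$ by \eqref{eq:cone}. Applying these facts to $w_u$, we obtain
\begin{equation}\label{eq:regular}
x_u\text{ is $s$-regular}\quad\Longrightarrow\quad0\le u\le Cs\ \text{ on }\BB(x_u,s/4).
\end{equation}

\emph{Step 3: irregular points are rare.} Let $I_s$ be the set of points of $K'$ that are not $s$-regular. Suppose that $x\in I_s$ and $|y-x|\le s/4$. By \eqref{eq:cone}, $e^{-s}y\in\mathcal C_x$. Since $e^{2s}\le2$, it also gives $e^sx\in\mathcal C_{e^{2s}y}$. Hence, by \eqref{eq:mono},
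\[
\Psi(e^{-s}y)-\Psi(e^{2s}y)\ge\Psi(x)-\Psi(e^sx)>1 .
\]
The left side is nonnegative for every $y\in\RR^d$, and its integral is
\[
(e^{ds}-e^{-2ds})\int\Psi\le Cs\log(1/\eta).
\]
This bounds the volume of the $s/4$-neighborhood of $I_s$. By a packing argument, $I_s$ is covered by at most $Cs^{1-d}\log(1/\eta)$ balls of radius $s/32$ centered in $I_s$.

\emph{Step 4: construction of $\NN$.} Consider the scales $s=\frac14,\frac18,\dots,s_0$, where $s_0\in[\eta,2\eta)$. For each center $z$ in the cover of $I_{s_0}$, add $e^{-s_0}z$ to $\NN$. Suppose that $x_u\in I_{s_0}$ lies in the ball around $z$. Then $e^{-s_0}z\in\mathcal C_{x_u}$ by \eqref{eq:cone}, and this point is within distance $C\eta$ of $x_u$. Step 1 gives $u(e^{-s_0}z)\le C\eta$.

For every other $u$, let $s$ be the largest scale at which $x_u$ is regular. Then $s=\frac14$ or $x_u\in I_{2s}$. In both cases, $x_u$ lies in one of at most $Cs^{1-d}\log(1/\eta)$ fixed balls $\BB(z,s/16)$. Let $\UU'$ be a nonempty subfamily assigned to one pair $(s,z)$. By \eqref{eq:regular}, every $u\in\UU'$ satisfies $0\le u\le Cs$ on $\BB(z,s/8)$.

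We choose a barycentric spanner \cite{AK} of the bounded set $\{w_u:u\in\UU'\}$. That is, among the bases of its span formed from its elements, we take one whose absolute determinant is at least half the supremum. Let $u_1,\dots,u_{k'}\in\UU'$, $k'\le k$, be the corresponding functions. By Cramer's rule, every $u\in\UU'$ satisfies
\[
\Big\|u-\sum_i\theta_iu_i\Big\|_\infty\le(2k+1)\eta\qquad\text{for some }\theta\in[-2,2]^{k'}.
\]
Apply Lemma~\ref{lem:jensen}, after rescaling, to $G=\sum_iu_i$ on $\BB(z,s/8)$, and add the resulting at most $C(s/\eta)^{d/2}$ points to $\NN$. For $u\in\UU'$, we obtain a random vector $Y\in\NN$ with $\EE Y=x_u$ and $\EE G(Y)-G(x_u)\le\eta$. The differences $\EE u_i(Y)-u_i(x_u)$ are nonnegative by Jensen's inequality, and they sum to at most $\eta$. Therefore
\[
\min_{\NN}u\le\EE u(Y)\le u(x_u)+2\eta+2(2k+1)\eta\le C\eta .
\]
Finally,
\[
|\NN|\le C\log(1/\eta)\Big(\eta^{1-d}+\sum_ss^{1-d}(s/\eta)^{d/2}\Big)\le C\eta^{-\max\{d/2,\,d-1\}}\log^2(1/\eta).\qedhere
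\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

The lower bound follows from Theorem~\ref{thm:strong} (b) with $\beta=2$ and small $\mu,r_0$, because $\FF_{2,\gamma}\subset\FF_\gamma$. The cases of equality follow from \eqref{eq:D}. For the upper bound, we first show that, in every round,
\begin{equation}\label{eq:value}
\max_{g\in\GG,\,\pi\in\Pi}\EE_a\Phi(a;g,\pi)\le C\,\frac{\log\Gamma}\Gamma .
\end{equation}
Fan's theorem \cite{Fan} allows the infimum and maximum to be exchanged for a payoff that is affine on each of two convex sets, provided that the maximizing set is compact and the payoff is continuous on it. We apply it to the finitely supported distributions of moves and the Borel probability measures $\nu$ on $\GG\times\Pi$, with the weak topology. It thus suffices to bound $\inf_a\int\Phi(a;\cdot)\,d\nu$ for each $\nu$.

Let $\nu_\pi$ be the marginal probability of $\pi$. When $\nu_\pi>0$, let $g_\pi$ be the conditional mean of $g$ given $\pi$, and put $\bar g=\sum_\pi\nu_\pi g_\pi$. These are continuous convex functions $K_\eps\to[0,1]$. For $x\in K_\eps$ and $\theta\in(0,1)$, consider
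\[
m=\bar g(x),\qquad\tilde q_\pi=(1-\theta)\nu_\pi+\theta q_\pi,\qquad b_\pi=\frac{(1-\theta)\nu_\pi}{\tilde q_\pi}\cdot\frac{g_\pi(x)-\bar g(x)}{2S},
\]
with $b_\pi=0$ if $\nu_\pi=0$. This is a valid move. As $\theta\to0$,
\[
\int I(a;\cdot)\,d\nu\ \longrightarrow\ \sum_\pi\nu_\pi\log\frac{\nu_\pi}{q_\pi}+\frac1{4S}\sum_\pi\nu_\pi\big(g_\pi(x)-\bar g(x)\big)^2 .
\]
The first sum is nonnegative. Hence, for every $x\in K_\eps$,
\[
\inf_a\int\Phi(a;\cdot)\,d\nu\le\sum_\pi\nu_\pi\Big[\bar g(x)-\min g_\pi-\frac\Gamma{4S}\big(g_\pi(x)-\bar g(x)\big)^2\Big].
\]
Averaging over $x$ with the measure of Lemma~\ref{lem:explore}, for the parameter $\Gamma/(4S)$, proves \eqref{eq:value}.

Now let $g=f(\cdot,c_t)$, condition on the past and the move $a$, and write $Y=y_t-m$. Assumption~\ref{as:noise} gives $\EE Y=g(x)-m$ and $\EE e^{|Y|}\le S$. Since $\sum_\pi\tilde q_\pi b_\pi=0$ and $|b_\pi|\le1$,
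\[
\log\sum_\pi\tilde q_\pi e^{b_\pi Y}\le\sum_\pi\tilde q_\pi\big(e^{b_\pi Y}-1-b_\pi Y\big)\le e^{|Y|}\sum_\pi\tilde q_\pi b_\pi^2 .
\]
The update \eqref{eq:update} therefore satisfies $\EE\log(q'_\pi/q_\pi)\ge I(a;g,\pi)$ for every $\pi$. We sum \eqref{eq:value} over the rounds. The logarithms telescope, and the final weight of $\pi$ is at most one. Thus
\[
\EE\sum_{t=1}^T\big(f(x_t,c_t)-f(\pi(c_t),c_t)\big)\le CT\,\frac{\log\Gamma}\Gamma+\Gamma\log|\Pi| .
\]
Choose $\pi$ by Proposition~\ref{prop:entropy} and recall that $\Gamma=1/(\eps\log T)$. We obtain
\[
R_T\le C(T\eps+\eps^{-1-D})\log^2T\le CT^{\frac{1+D}{2+D}}\log^2T,
\]
as claimed. \qed

\subsubsection{Technical Results}

Bounds of the following type are due to Bubeck and Eldan \cite{BE} and Lattimore \cite{Lattimore}, with polynomial dependence on $d$. Allowing an exponential constant permits a short proof. It combines the level sets used in \cite{Lattimore} with inverse gap weighting \cite{AL,FR}.

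\begin{lemma}\label{lem:explore}
Let $K'\subset\RR^d$ be a convex body, let $\bar g:K'\to[0,1]$ be continuous and convex, and let $\Gamma\ge2$. There is a probability measure $P$ on $K'$ such that every continuous convex $g:K'\to[0,1]$ satisfies
\[
\int\bar g\,dP-\min g-\Gamma\int(g-\bar g)^2\,dP\le C_d\,\frac{\log\Gamma}\Gamma .
\]
\end{lemma}
\begin{proof}
Let $x_0$ minimize $\bar g$, and put $u=\bar g-\bar g(x_0)$, $v=g-\bar g(x_0)$, and $\Delta=-\min v\le1$. For $0\le j\le J:=\lceil\log_2\Gamma\rceil$, define
\[
K_j=\{u\le2^{-j}\},\qquad L_j=K_j-K_j,\qquad E_j=K'\cap(x_0+4L_j).
\]
Convexity gives $\frac12(x_0+K_j)\subset K_{j+1}$. Hence each $K_j$ has positive volume, and $L_j\subset2L_{j+1}$. The set $E_j$ is convex and contains $K_j$. The inequality $\vol L_j\le4^d\vol K_j$ \cite{RS} gives $\vol E_j\le16^d\vol K_j$. Let $\nu$ be the sum of the uniform probability measures on $E_0,\dots,E_J$. We claim that, if $\Delta\ge2^{-J}$, then
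\begin{equation}\label{eq:claim}
\nu\big\{|u-v|\ge(u+\Delta)/4\big\}\ge\kappa:=64^{-d}/2 .
\end{equation}
Let $z$ minimize $v$. Choose $j_0$ with $\Delta/2<2^{-j_0}\le\Delta$, and let $j\le j_0$ be the largest index with $z\in E_j$. It exists because $E_0=K'$. Put $U=\{x\in K_j:v(x)\le2^{1-j}\}$. On $K_j\setminus U$, we have $v-u\ge2^{-j}\ge(u+\Delta)/3$, so \eqref{eq:claim} holds if $\vol U\le\frac12\vol K_j$.

Otherwise, the set $U'=\frac34z+\frac14U\subset E_j$ has $\nu(U')\ge\kappa$, and $v\le-\frac34\Delta+2^{-j-1}$ on $U'$. If $j=j_0$, this gives $u-v\ge u+\Delta/4$ on $U'$. If $j<j_0$, then $z\notin x_0+4L_{j+1}$, so $z\notin x_0+2L_j$. A point $x'=\frac34z+\frac14x$ of $U'\cap K_j$, with $x\in U$, would give $z=x'+\frac13(x'-x)\in x_0+2L_j$. Hence $u>2^{-j}$ on $U'$, and $u-v\ge(u+\Delta)/2$ there. This proves \eqref{eq:claim}.

Let $a=16/(\kappa\Gamma)$ and $b=(J+1)a\ge2^{-J}$. The measure $\frac a{u+b}\,d\nu$ has mass at most one. Let $P$ be this measure with the remaining mass placed at $x_0$. Then $P$ does not depend on $g$, and $\int u\,dP\le b$. If $\Delta>b$, then \eqref{eq:claim} gives
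\[
\Gamma\int(u-v)^2dP\ge\frac{\Gamma\kappa a}{16}\,\Delta=\Delta .
\]
In all cases, $\int u\,dP+\Delta-\Gamma\int(u-v)^2dP\le2b$, which is the assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}}

The idea is to let the context specify a point near the boundary of the ball through its phases at several scales. Choose $s\in[\frac23,1)$ and then an integer $J\ge1$ such that
\[
D':=\frac{(1+s)(d-1)}{2(1+s^J)}\ge D .
\]
Constants in this subsection may depend on $s$ and $J$. Let $p_0=(d-1)(J+1)+d$. We ignore any additional context coordinates. After an affine change of variables, a context is a pair
\[
c=(\varphi,e)\in[0,2\pi]^{(d-1)(J+1)}\times[-1,1]^d .
\]
For small $\tau>0$, let $\tau_{-1}=1$ and $\tau_i=\tau^{s^{J-i}}$ for $0\le i\le J$. These numbers decrease to $\tau_J=\tau$, and $\tau_{i-1}=\tau_i^s$ for $i\ge1$. Write $x=(x',x_d)$ and $r=1-|x|^2$, and put $\lambda=\frac{1-s}{1+s}$ and $\kappa=\lambda/16$. Define
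\begin{equation}\label{eq:F0}
\begin{aligned}
W_{l,i}(x,c)&=\tau_{i-1}\,\frac{1-\cos\big(x_l/\sqrt{\tau_{i-1}}-\varphi_{l,i}\big)}{(r+\tau_i)^s},\\
F_0(x,c)&=\sum_{l=1}^{d-1}\sum_{i=0}^J\kappa^iW_{l,i}(x,c)+\frac{\tau^2}{r+\tau}-\frac12\langle e,x\rangle .
\end{aligned}
\end{equation}
We have $\tau_0\tau_{i-1}\tau_i^{-s}\le1$ for every $i$. Hence $\tau_0F_0$ and each of its derivatives in the context are bounded uniformly in $\tau$.

Let $w=\tau^{(1+s)/2}$, and choose $N\asymp w^{1-d}$ points $y^j\in\RR^{d-1}$ with $|y^j|\le\frac12$ and mutual distances at least $4w$. For a small constant $a>0$, put
\[
\psi_j(x)=a\,(r-\tau)\,\chi\Big(\frac{x'-y^j}w\Big)\chi\Big(\frac{r-\tau}\tau\Big),\qquad F_\omega=F_0+\sum_j\omega_j\psi_j .
\]
The supports of the $\psi_j$ are disjoint and lie in $\{r\le2\tau\}$. For $v=(v',v_d)\in\RR^d$ and $\zeta=\langle\nabla r,v\rangle$, the chain rule and $\tau/w^2=\tau^{-s}$ give
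\[
|\nabla^2\psi_j[v,v]|\le Ca\big(\tau^{-s}|v'|^2+\tau^{-1}\zeta^2+|v|^2\big).
\]
By Lemma~\ref{lem:hessian}, if $a$ is small enough, then $F_\omega(\cdot,c)$ is convex for every $c$ and every $\omega\in[-1,1]^N$.

For $|\theta|\le\frac12$, let $x^j(\theta)=\big(y^j,\sqrt{1-|y^j|^2-\tau(1+\theta)}\big)$, so that $r=\tau(1+\theta)$ at this point. Write $x^j=x^j(0)$. Define the context $c^j$ by $e=x^j$ and $\varphi_{l,i}=y^j_l/\sqrt{\tau_{i-1}}$ modulo $2\pi$. Fix $\omega\in\{\pm1\}^N$, and consider the convex function
\[
\bar F=\tfrac12(F_\omega+F_{\omega^j})(\cdot,c^j)=F_0(\cdot,c^j)+\sum_{i\ne j}\omega_i\psi_i .
\]
On the line $\{x'=y^j\}$, all $W_{l,i}(\cdot,c^j)$ and all $\psi_i$ with $i\ne j$ vanish together with their gradients. At $x^j$, the gradient of $\tau^2/(r+\tau)$ equals $x^j/2$. Thus $\nabla\bar F(x^j)=0$, and $x^j$ minimizes $\bar F$. The function
\[
\theta\mapsto\bar F(x^j(\theta))=\frac\tau{2+\theta}-\frac12\langle x^j,x^j(\theta)\rangle
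\]
has zero derivative at $\theta=0$ and second derivative $\OO(\tau)$, while $\psi_j(x^j(\theta))=a\tau\theta$. Take $\theta$ to be a small constant with sign opposite to $\omega_j$. This gives $\min F_\omega(\cdot,c^j)\le\min\bar F-a_1\tau$ for a constant $a_1>0$, and the same bound holds for $\omega^j$. Since $F_\omega+F_{\omega^j}=2\bar F$ at $c^j$, the first condition in \eqref{eq:assouad} holds with $\eps=2a_1\tau$. The second holds with a constant $H$, because $\sum_i\psi_i^2\le a^2\tau^2$.

For a large constant $C$ and a small constant $a_0$, the functions $a_0(C+\tau_0F_\omega)$ belong to $\FF_\gamma$. They satisfy \eqref{eq:assouad} with the same $H$ and with $\eps\asymp\tau_0\tau=\tau^{1+s^J}$. Since $N\asymp\tau^{-(1+s)(d-1)/2}\asymp\eps^{-D'}$, Lemma~\ref{lem:assouad} gives regret $\gtrsim T^{(1+D')/(2+D')}\ge T^{(1+D)/(2+D)}$. \qed

\subsubsection{Technical Results}

\begin{lemma}\label{lem:hessian}
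For every context $c$, the function $F_0(\cdot,c)$ in \eqref{eq:F0} is convex on $\BB$. On $\{r\le2\tau\}$, with $\zeta=\langle\nabla r,v\rangle$, it satisfies
\[
\nabla^2_xF_0[v,v]\gtrsim\tau^{-s}|v'|^2+\tau^{-1}\zeta^2+|v|^2 .
\]
\end{lemma}
\begin{proof}
Fix $l$ and $i$, and regard $W=W_{l,i}$ as a function of $y=x_l$ and $r$. Put $R=r+\tau_i$, $\vartheta=y/\sqrt{\tau_{i-1}}-\varphi_{l,i}$, and $\alpha=1-\cos\vartheta\in[0,2]$. Then
\begin{align*}
W_{yy}&=(1-\alpha)R^{-s},& W_{yr}&=-s\sqrt{\tau_{i-1}}\,\sin\vartheta\,R^{-s-1},\\
W_{rr}&=s(1+s)\tau_{i-1}\alpha R^{-s-2},& W_r&=-s\tau_{i-1}\alpha R^{-s-1}.
\end{align*}
Since $\nabla^2r=-2I$,
\[
\nabla_x^2W[v,v]=W_{yy}v_l^2+2W_{yr}v_l\zeta+W_{rr}\zeta^2-2W_r|v|^2 .
\]
We use $|v|^2\ge v_l^2$, minimize over $\zeta\in\RR$, and substitute $\sin^2\vartheta=\alpha(2-\alpha)$. This gives
\[
\nabla_x^2W[v,v]\ge\Big(\lambda-\frac\alpha{1+s}+\frac{2s\alpha\tau_{i-1}}R\Big)R^{-s}v_l^2,
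\]
which also holds when $\alpha=0$. The factor in parentheses is always at least $-2$. It is at least $\lambda$ when $R\le2\tau_{i-1}$, because $s(1+s)\ge1$.

Let $j\in\{0,\dots,J\}$ be the largest index with $r\le\tau_{j-1}$. For $i\le j$, we have $r+\tau_i\le2\tau_{i-1}$, so these terms contribute nonnegatively. Either $j=J$ or $r>\tau_j$, and in both cases $r+\tau_j\le2(r+\tau)$. For $i>j$, we use $r+\tau_i\ge r+\tau$. Altogether,
\[
\sum_{i=0}^J\kappa^i\nabla_x^2W_{l,i}[v,v]\ge\Big(\frac\lambda2\kappa^j-2\sum_{i>j}\kappa^i\Big)\frac{v_l^2}{(r+\tau)^s}\ge\frac{\lambda\kappa^J}4\,\frac{v_l^2}{(r+\tau)^s}.
\]
Summing over $l$ and adding the Hessian of $\tau^2/(r+\tau)$, we obtain
\[
\nabla_x^2F_0[v,v]\ge\frac{\lambda\kappa^J}4\,\frac{|v'|^2}{(r+\tau)^s}+\frac{2\tau^2\zeta^2}{(r+\tau)^3}+\frac{2\tau^2|v|^2}{(r+\tau)^2}.
\]
Both claims follow.
\end{proof}

\end{document}
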